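# NO ALGORITHM COMPUTES THE VON NEUMANN BALANCED GROWTH PATH IN CONTINUOUS TIME WITH TWO SEASONS

Claude

*Autonomous unpublished manuscript*

THIS PAPER ESTABLISHES a limit to the computation of balanced growth. Bose and Bose [6] obtain the maximal balanced path of the von Neumann model from a sequence of two-period linear programs (LP). They propose the reduction to two periods as a general principle for models with one-period lags and constant coefficients. We ask what becomes of the computation when production goes on continuously within the period. If the coefficients never change, the problem is still theirs. Suppose, however, that the year has two seasons, each with its own pair of strictly positive rational matrices. The technology is still convex, it is the same every year, and balanced growth is still defined by one year's plan. We prove that no algorithm decides whether the maximal growth rate of such a model reaches a given rational number. Nor does any algorithm find, for all such models, the commodity proportions on a maximal balanced path, even with an error below 1/8. Both statements hold for fixed numbers of commodities and activities, although the growth rate can be approximated as closely as desired. They follow from a characterization, up to projection and rescaling, of the possible sets of optimal proportions. The same construction applies to Bellman's bottleneck problem [4], the original continuous linear program. Comparing its value with a rational number is undecidable, even on the time interval $[0,1]$ with constant non-negative coefficients.

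The proofs rest on one device. Linear constraints can force a plan to be optimal, by requiring that it be accompanied by a dual plan of equal value. We use this twice. The first use makes a sequence of vectors follow a computation. The second makes a clock tick infinitely often in finite time. The clock then drives the whole computation through one season.

We turn to the definitions. There are $m$ commodities and $n$ activities. A *two-season model* consists of four strictly positive rational $m\times n$ matrices. We put $(A(t),B(t))=(A_1,B_1)$ for $0\le t<1/2$ and $(A_2,B_2)$ for $1/2\le t\le1$. A column of $A(t)$ lists the stocks needed to run an activity at unit level, and the same column of $B(t)$ is its flow of net output. A *plan* consists of an initial stock $s(0)\ge0$ and bounded measurable intensities $z(t)\ge0$ such that:

$$(1)\qquad A(t)z(t)\le s(t),\qquad s(t)=s(0)+\int_0^tB(t')z(t')\,dt'.$$

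Relations involving intensities or derivatives are understood to hold almost everywhere. Let $e$ denote a row of ones of suitable length. A plan is *balanced at rate $g$* if:

$$(2)\qquad es(0)=1,\qquad s(1)\ge\exp(g)\,s(0).$$

After any surplus is discarded, such a plan can be repeated every year on a larger scale. This is balanced growth in the sense of Gale [11], for the cone of annual input-output pairs.

Let $\kappa$ be the largest ratio of an entry of $B_1$ or $B_2$ to the corresponding entry of $A_1$ or $A_2$. Then $0\le\dot s\le\kappa s$, so the plans with $es(0)=1$ are uniformly bounded. Any sequence of them has a subsequence along which $z$ converges weakly in $L^2$ and $s$ converges uniformly, and the limit is a plan. Hence there is a greatest rate $g^*$ in (2). Plans attaining it are the *maximal balanced paths*. Their initial stocks form a non-empty compact convex set, $S$.

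If the two seasons coincide, $g^*$ is the largest $g$ for which

$$(3)\qquad (B-gA)x\ge0$$

has a semi-positive solution. Indeed, a plan balanced at rate $g>0$ gives the solution $x=\int_0^1\exp(-gt)z(t)\,dt$, by integration by parts. Conversely, a solution of (3) with $eAx=1$ gives the balanced plan $s(0)=Ax$, $z(t)=\exp(gt)x$. This is the problem solved in [6] and [12].

We first record what can be computed when the seasons differ. Call a set $K\subseteq[0,1]^d$ *effective* if some computer program prints a list of integer vectors $\gamma$ (possibly empty, possibly infinite) such that:

$$K=\{y\in[0,1]^d:\ \gamma\cdot(1,y)\le0\ \text{ for every printed }\gamma\}.$$

For an even integer $k>\kappa^2$, put $h=1/k$ and consider non-negative vectors satisfying:

$$(4)\qquad A(ih)z_i\le s_i,\quad s_{i+1}\le s_i+hB(ih)z_i\quad(0\le i<k),\qquad es_0=1,\quad s_k\ge\alpha s_0.$$

For fixed $\alpha$ this is an LP problem. The supremum $\alpha_h$ of the feasible values of $\alpha$ can therefore be approximated by bisection.

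LEMMA 1: *In every two-season model, $(1-\kappa^2h)\exp(g^*)\le\alpha_h\le\exp(g^*)$. Thus $g^*$ can be computed to any accuracy. Moreover, the projection of $S$ on any set of coordinates is effective.*

PROOF: A solution of (4) gives a plan with piecewise constant intensities and $s(ih)\ge s_i$, because stocks in (1) never fall. This proves the second inequality.

For the first, take a maximal balanced path. Let $\bar s_i=s(ih)$, and let $\bar z_i$ be the average of $z$ over $[ih,(i+1)h]$. Put $\delta=1-\exp(-\kappa h)\le\kappa h$. Then $A(ih)\bar z_i\le\bar s_{i+1}$ and $(1-\delta)\bar s_{i+1}\le\bar s_i$. Hence

$$\bar s_i+hB(ih)(1-\delta)\bar z_i=\bar s_{i+1}-\delta(\bar s_{i+1}-\bar s_i)\ge(1-\delta^2)\bar s_{i+1}.$$

It follows that $s_i=(1-\delta^2)^i\bar s_i$ and $z_i=(1-\delta^2)^i(1-\delta)\bar z_i$ solve (4), with the same initial stock and with

$$\alpha=(1-\delta^2)^k\exp(g^*)\ge(1-\kappa^2h)\exp(g^*).$$

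Now compute a rational $\alpha'_h$ between $(1-\kappa^2h)\alpha_h-h$ and $(1-\kappa^2h)\alpha_h$. Let $S_h$ be the rational polytope of those $s_0$ for which (4) is solvable with $\alpha=\alpha'_h$. We have just shown that $S\subseteq S_h$. A point lying in every $S_h$ belongs to $S$, by the compactness of the set of plans. So the finite intersections of the $S_h$ decrease to $S$, and by compactness their projections decrease to that of $S$. A program can print their defining inequalities. *Q.E.D.*

We shall show that every non-empty effective set occurs in this way, after a change of scale and origin. Three lemmas are needed. Below, $|\cdot|$ is the maximum norm and $x^+$ is the coordinatewise positive part of $x$.

LEMMA 2: *For each $d\ge1$ there is a rational polyhedral cone $\Gamma\subseteq R^D\times R^D$ with the following property. From a program for an effective set $K\subseteq[0,1]^d$ one can compute an integer $C\ge1$ and a system of rational affine equations $E(y,a)=0$, whose number depends only on $d$. For $y\in[0,1]^d$, the conditions*

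$$(5)\qquad E(y,a_0)=0,\qquad(a_k,a_{k+1})\in\Gamma\quad(k=0,1,\dots)$$

*have a solution if and only if $y\in K$. In that case they have one with $|a_k|\le C\cdot81^{-k}$.*

PROOF: We test the inequalities of $K$ by means of a scalar $\beta$, initially zero, and finitely many *commands*:

- The idle command leaves $\beta$ unchanged.
- For $\sigma\in\{-1,0,1\}^{d+1}$, the command $\sigma$ replaces $\beta$ by $(\beta+\sigma\cdot(1,y))/2$.
- The check command requires $\beta\le0$ and resets $\beta$ to zero.

All of them preserve $|\beta|\le d+1$. Each is therefore described by a rational polytope of triples $(y,\beta_{\rm old},\beta_{\rm new})$. Any integer vector can be written as $\gamma=\sum_{i<j}2^i\sigma_i$. Starting from zero, the commands $\sigma_0,\dots,\sigma_{j-1}$ produce $\beta=2^{-j}\gamma\cdot(1,y)$, so a check then tests the inequality $\gamma$.

The commands are issued by a counter machine, which has finitely many non-negative integer counters and two kinds of instruction. An increment adds one to a counter and passes to a specified instruction. A test passes to one instruction if its counter is zero, and otherwise subtracts one and passes to another. Such machines can carry out any program [15].

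Fix a machine that never halts and that simulates the program whose code is initially in its first counter. Label each instruction with a command, so that whenever a vector $\gamma$ is printed the machine issues the commands that test it, and all its other steps are idle. Step zero executes an idle dummy instruction with one successor. Let $Q_\ell$ be the polytope of the command attached to instruction $\ell$. Then $y\in K$ exactly when all the commands issued can be carried out.

Describe the machine after a step by its counters $c_i$ and by indicators $r_\ell$ and $o_\ell$. Here $r_\ell=1$ if that step executed instruction $\ell$, and $o_\ell=1$ if $\ell$ was moreover a test that found zero. Let $f_\ell$ indicate that $\ell$ is executed next. It is linear in $(r,o)$, being a sum over the exits that lead to $\ell$. An instruction $j$ with one successor contributes $r_j$, the zero exit of a test $j$ contributes $o_j$, and its other exit contributes $r_j-o_j$. The next values of $r_\ell$, $o_\ell$, and $c_i$ are:

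$$f_\ell^+,\qquad(f_\ell-c_{i(\ell)})^+,\qquad\Big(c_i+\sum_{\ell\text{ increments }i}f_\ell-\sum_{\ell\text{ tests }i}f_\ell\Big)^+,$$

where $i(\ell)$ is the counter tested by $\ell$. So one step has the form $x\mapsto(M_0x)^+$ for a fixed integer matrix $M_0$.

Choose a positive rational $\varepsilon\le1/162$ such that the absolute column sums of $M=\varepsilon M_0$ are at most $1/4$. Let $x_0^*$ be the initial state, and put $x^*_{k+1}=(Mx_k^*)^+$. Then $x_k^*$ is $\varepsilon^k$ times the state after step $k$, so that

$$(6)\qquad ex_k^*\le(ex_0^*+k+1)\varepsilon^k.$$

We now replace this recursion by linear conditions on columns $x_k$, rows $p_k$, and scalars $w_k$:

$$(7)\qquad x_0=x_0^*,\qquad x_{k+1}\ge Mx_k,\qquad x_{k+1}\ge0,$$

$$(8)\qquad 0\le p_k\le2e,\qquad p_k\le e+p_{k+1}M,$$

$$(9)\qquad w_0=p_0x_0^*,\qquad w_{k+1}=w_k-ex_k\ge0.$$

Any sequences satisfying (7) and (8) obey:

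$$(10)\qquad p_kx_k\le ex_k+p_{k+1}Mx_k\le ex_k+p_{k+1}x_{k+1}.$$

If $\sum ex_k$ is finite, then $p_kx_k\to0$, and (10) gives $p_0x_0^*\le\sum ex_k$.

Define $p^*$ by requiring that $p^*_{k,i}=(e+p^*_{k+1}M)_i$ when $x^*_{k,i}>0$, and $p^*_{k,i}=0$ otherwise. This is a fixed-point equation for a contraction of the set of sequences bounded by 2, so it has a solution. All entries of $e+p^*_{k+1}M$ lie in $[1/2,3/2]$. Thus $p^*$ satisfies (8). Both inequalities in (10) are equalities for $(x^*,p^*)$, and so (9) holds with $w_k^*=p_k^*x_k^*$.

Let $(x,p,w)$ be any solution of (7)–(9). Using (9), and then (10) for the pairs $(x^*,p)$ and $(x,p^*)$, we obtain:

$$\sum ex_k\le p_0x_0^*\le\sum ex_k^*=p_0^*x_0^*\le\sum ex_k.$$

Hence (10) holds with equality for $(x,p^*)$ at every $k$. Its first equality gives $x_{k,i}=0$ wherever $x^*_{k,i}=0$. Its second gives $x_{k+1,i}=(Mx_k)_i$ wherever $x^*_{k+1,i}>0$. By induction, $x=x^*$.

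Finally, write $r_{\ell,k}$ for the coordinate $r_\ell$ of $x_k$, and impose:

$$(11)\qquad\beta_0=0,\qquad\varepsilon^{k+1}(y,\beta_k,\beta_{k+1})\in\sum_\ell r_{\ell,k+1}Q_\ell.$$

Since $x=x^*$, the right side is $\varepsilon^{k+1}$ times the polytope of the command issued at step $k+1$. So (7)–(9) and (11) are solvable exactly when $y\in K$.

It remains to change variables. Put

$$a_k=(x_k,\ w_k,\ \varepsilon^k,\ \varepsilon^kp_k,\ \varepsilon^ky,\ \varepsilon^k\beta_k),$$

and add the conditions that the third and fifth blocks are multiplied by $\varepsilon$ at each step. The initial conditions become affine equations in $(y,a_0)$, since $x_0^*$ is given. All other conditions become homogeneous and polyhedral in $(a_k,a_{k+1})$, with coefficients independent of $k$ and of the program. For (11), this is because the pairs $(v,r)$ with $r\ge0$ and $v\in\sum r_\ell Q_\ell$ form a finitely generated rational cone. The bound on $|a_k|$ follows from (6), from $w_k^*\le2ex_k^*$, and from $(k+1)\varepsilon^k\le81^{-k}$. *Q.E.D.*

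The clock comes next. Consider real functions $u,v$ on $[0,4]$, with Lipschitz first derivatives, such that:

$$(12)\qquad|\ddot u|\le1,\quad|\ddot v|\le1,\qquad u(0)=0,\quad\dot u(0)=1,\qquad u=\dot u=v=\dot v=0\ \text{ at }t=4,$$

$$(13)\qquad\int_0^4(|u|+|v|)\,dt\le v(0).$$

Let $J(u,v)=(v,-u)$. As $j$ increases, the points $\omega_j=J^j(-1,1)$ run cyclically through the four corners of the square $[-1,1]^2$.

LEMMA 3: *There are times $0=t_0<t_1<\cdots$, with $t_{j+1}-t_j>3^{-j}$ and $t_\infty=\lim t_j<4$, such that every solution of (12) and (13) has $(\ddot u,\ddot v)=\omega_j$ on $(t_j,t_{j+1})$. There is a solution that vanishes after $t_\infty$ and is bounded, with its first derivatives, by 3.*

PROOF: The polynomial $2(1-q)(1-q^3)-(1+q^2)^2$ is positive at $1/3$ and negative at $2/5$. Let $q$ be a root between them, and put $\lambda=(1+q^2)/(1-q)$. Then $1<\lambda<2$, and

$$(14)\qquad1-\lambda=-q(q+\lambda),\qquad\lambda-\lambda^2/2=q^2(q\lambda+\lambda^2/2).$$

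On $[0,\lambda]$ define $F=(u^*,v^*)$ by:

$$u^*(t)=t-t^2/2,\qquad v^*(t)=q(\lambda-t)+(\lambda-t)^2/2.$$

By (14), $F(\lambda)=q^2JF(0)$ and $\dot F(\lambda)=qJ\dot F(0)$. Let $t_{j+1}-t_j=\lambda q^j$, so that $t_\infty=\lambda/(1-q)<10/3$. Extend $F$ by

$$F(t_j+q^jt)=q^{2j}J^jF(t)\qquad(0\le t\le\lambda),$$

and by zero from $t_\infty$ on. The pieces fit together with their first derivatives. Hence $F$ satisfies (12) and the stated bounds, and $\ddot F=\omega_j$ on $(t_j,t_{j+1})$.

On $(0,\lambda)$ both components of $F$ are positive, and

$$(15)\qquad\ddot u^*=-\operatorname{sgn}v^*,\qquad\ddot v^*=\operatorname{sgn}u^*.$$

The rotation $J$ preserves (15). So on every $(t_j,t_{j+1})$ both components are non-zero and (15) holds.

For any pair satisfying (12), integrating the derivative of $v\dot u-u\dot v$ gives $v(0)=\int(u\ddot v-v\ddot u)$. Therefore

$$G(u,v):=\int(|u|+|v|)-v(0)=\int(|u|-u\ddot v)+\int(|v|+v\ddot u),$$

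and both integrands on the right are non-negative. By (15), $G(u^*,v^*)=0$, so $F$ satisfies (13).

Now let $(u,v)$ satisfy (12) and (13). The pairs $(u,v^*)$ and $(u^*,v)$ also satisfy (12). Since $G$ is a function of $u$ plus a function of $v$,

$$G(u,v^*)+G(u^*,v)=G(u,v)+G(u^*,v^*)\le0.$$

Both terms on the left must vanish. The first gives $\ddot u=-\operatorname{sgn}v^*$, and the second gives $\ddot v=\operatorname{sgn}u^*$, on each $(t_j,t_{j+1})$. *Q.E.D.*

We call $(t_j,t_{j+1})$ *phase $j$*. The irrational number $q$ appears in the solution only; the constraints have integer coefficients. By a *solution of a polytope* $P\subseteq R^N\times R^N$ we mean a Lipschitz function $\xi$ with $(\xi,\dot\xi)\in P$.

LEMMA 4: *From a program for an effective set $K\subseteq[0,1]^d$ one can compute a non-empty rational polytope $P$ with the following properties. The first $d$ coordinates of $\xi$ are confined to $[0,1]$ and have velocity zero. There is a solution of $P$ on $[0,4]$ with these coordinates equal to $y$ if and only if $y\in K$. The integer $N$, and a bound on the number of vertices, depend only on $d$.*

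PROOF: Take $\xi=(y,\tau,u,u_1,v,v_1,W,a,b)$, with $a,b\in R^D$. Bound all coordinates and velocities in absolute value by $H=54C$, and require:

$$y\in[0,1]^d,\quad\dot y=0,\quad0\le\tau\le4,\quad\dot\tau=1,\quad\dot u=u_1,\quad\dot v=v_1,\quad\dot W\le-|u|-|v|.$$

Every solution on $[0,4]$ then has $\tau(t)=t$. We also want the boundary conditions:

$$u=0,\quad u_1=1,\quad W=v,\quad E(y,a)=0\qquad\text{at }t=0,$$

$$u=u_1=v=v_1=W=0\qquad\text{at }t=4.$$

Each has the form $L(\xi)=0$ with $L$ affine. Let $H_L$ be $H$ times the sum of the absolute values of the coefficients of $L$, including its constant term. Impose $|L(\xi)|\le H_L\tau$ for a condition at 0, and $|L(\xi)|\le H_L(4-\tau)$ for a condition at 4. Because speeds are at most $H$, these inequalities are equivalent to the boundary conditions.

For $j=0,1,2,3$, let $P_j$ be the polytope defined by all the above constraints, by $(\dot u_1,\dot v_1)=\omega_j$, and by rule $j$ below:

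- Rule 0: $\dot a=0$.
- Rule 1: $\dot a=\dot b=0$ and $(a,b)\in\Gamma$.
- Rule 2: $\dot b=0$.
- Rule 3: $\dot a=\dot b=0$ and $a=b$.

Each $P_j$ contains a point with $\tau=2$ and all other coordinates of $\xi$ zero. Let $P$ be the convex hull of the four polytopes. The dimension and the numbers of inequalities depend only on $d$, which gives the bound on the vertices.

Suppose $\xi$ is a solution of $P$ on $[0,4]$. The constraints common to the $P_j$ hold in $P$, so $(u,v)$ satisfies (12) and (13). By Lemma 3, its acceleration in phase $j$ is $\omega_j$. This is an extreme point of the square, and therefore $(\xi,\dot\xi)\in P_{j\bmod4}$ in that phase.

Put $a_k=a(t_{4k})$. The vector $a$ stays at $a_k$ through phases $4k$ and $4k+1$. The vector $b$ is constant through phases $4k+1$ to $4k+3$, and by rule 3 and continuity its value is $a_{k+1}$. Rule 1 gives $(a_k,a_{k+1})\in\Gamma$. Thus (5) holds, and $y\in K$.

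Conversely, let $y\in K$. Take the sequence supplied by Lemma 2 and the clock supplied by Lemma 3, with $W(t)=\int_t^4(|u|+|v|)$. Start from $a=b=a_0$. Move $b$ uniformly from $a_k$ to $a_{k+1}$ during phase $4k$, and move $a$ likewise during phase $4k+2$. The distance is at most $2C\cdot81^{-k}$ and the time available exceeds $81^{-k}/27$, so the speed is at most $H$.

Both vectors tend to zero as $t\to t_\infty$; keep them at zero afterwards. At each later time all four rules hold and the acceleration of the clock is zero. So $(\xi,\dot\xi)$ is then an average of four points, one from each $P_j$. We have a solution of $P$. *Q.E.D.*

We can now construct the economy. Let $P'$ be the box in which $y\in[0,1]^d$, $\dot y=0$, and all other coordinates and velocities lie in $[-H,H]$. Within it, any two states with the same $y$ can be joined in four units of time. Let $m=N+1$, and define an affine bijection $\phi$ from $R^N$ onto the hyperplane $es=1$ by:

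$$\phi_i(\xi)=\frac{1+\xi_i}{4d}\ \ (i\le d),\qquad\phi_i(\xi)=\frac{1+\xi_i/(10H)}{4N}\ \ (d<i\le N),\qquad\phi_m=1-\sum_{i\le N}\phi_i.$$

Each vertex $(\xi,\zeta)$ of $P$ gives an activity of the first season, and each vertex of $P'$ an activity of the second. Its input and output columns are respectively:

$$(16)\qquad\phi(\xi)\quad\text{and}\quad\phi(\xi+8\zeta).$$

Both are strictly positive, since $|\xi+8\zeta|\le9H$ and the first $d$ coordinates of $\zeta$ vanish. By repeating columns we make $n$ the same in both seasons and dependent only on $d$.

THEOREM 1: *For each $d\ge1$ there are integers $m,n$ and an algorithm that turns a program for an effective set $K\subseteq[0,1]^d$ into a two-season model of order $m\times n$. This model has $g^*=1$ if $K$ is non-empty, and $g^*<1$ otherwise. If $K$ is non-empty, then*

$$\{(4ds_1-1,\dots,4ds_d-1):\ s\in S\}=K.$$

PROOF: All columns in (16) sum to one. Every plan therefore satisfies

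$$e\dot s=ez=eA(t)z\le es.$$

Hence $g^*\le1$. A plan balanced at rate 1 must have $es(t)=\exp(t)$ and $A(t)z(t)=s(t)$.

Given such a plan, define $\xi$ on $[0,8]$ by

$$(17)\qquad s(t)=\exp(t)\,\phi(\xi(8t)).$$

Since $\phi$ is affine,

$$(18)\qquad\dot s(t)=\exp(t)\,\phi\big(\xi(8t)+8\dot\xi(8t)\big).$$

The numbers $\exp(-t)z_j(t)$ are non-negative and sum to one. Comparing (17) and (18) with (16), we see that they express $(\xi,\dot\xi)$ as a convex combination of the vertices belonging to the current season. Thus $\xi$ solves $P$ on $[0,4]$. By Lemma 4, its first $d$ coordinates, which equal $4ds_i(0)-1$, form a point of $K$.

Conversely, let $y\in K$. Take the solution of $P$ given by Lemma 4, and continue it on $[4,8]$ by a solution of $P'$ that returns to $\xi(0)$. Write $(\xi,\dot\xi)$ as a convex combination of vertices, using barycentric coordinates in fixed triangulations so that the weights are measurable. Let $z(t)$ be $\exp(t)$ times the weights at time $8t$. By (16)–(18) this is a plan, and $s(1)=\exp(1)s(0)$.

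Since $g^*$ is attained, all the assertions follow. *Q.E.D.*

Lemma 1 and Theorem 1 give the characterization announced at the outset. Projections of sets of optimal proportions are effective, and every non-empty effective set is such a projection after the rescaling shown. The case $d=1$ already yields the results on computation.

COROLLARY: *For suitable fixed $m$ and $n$, the following hold for two-season models of order $m\times n$.*

*(i) No algorithm decides whether $g^*\ge1$.*

*(ii) No algorithm always returns a number at distance less than $1/8$ from the first coordinate of some point of $S$. This remains true if only models with $g^*=1$ are presented to it.*

*(iii) In one particular model, $\max\{s_1:s\in S\}$ is not a computable real number.*

PROOF: For (i), let the program print the inequality $1\le0$ if and when a given Turing machine halts. Then $g^*\ge1$ exactly when the machine runs forever.

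For (ii), let it print $y\le0$ if the machine halts with output 0, and $1-y\le0$ if it halts with output 1. The set $K$ is never empty, so $g^*=1$. Every $s\in S$ has $s_1=1/4$ in the first case and $s_1=1/2$ in the second. Comparing the algorithm's answer with $3/8$ would give a procedure that stops on every machine and separates the two cases. By the standard diagonal argument, no such procedure exists.

For (iii), number the machines $j=1,2,\dots$, and run them all in an interleaved fashion. Print the inequalities $y\le1-\sum4^{-j}$, the sum being over the machines that have halted so far. The base-four digits of $1-\max K$ are zeros and ones that record which machines halt. Sufficiently good approximations would reveal each digit. *Q.E.D.*

Each of the two departures from the classical model is needed. Without seasons the problem reduces to (3). With seasons but discrete time, comparison with a rational expansion factor is an LP problem like (4). Part (ii) also depends on admitting models with several optimal proportions. If $S$ is known to be a single point, the polytopes in the proof of Lemma 1 approximate it.

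A few words are due on earlier work. Fijalkow et al. [9] prove that reachability in discrete-time linear systems is undecidable when the control set is a finite union of affine subspaces. For a convex polytope of controls they obtain hardness for the Positivity Problem. Dantam and Pouly [8] decide special cases of reachability in continuous time without state constraints. Löfberg [14] proves undecidability for the stability of an indefinitely repeated convex optimization, and Karimov and Ouaknine [13] show that the existence of an infinite real path of a polyhedral relation is decidable when the initial state is free. In contrast, our result concerns one convex problem on a bounded time interval, with strictly positive data and free disposal.

Several ingredients have known origins. The simulation of machines by piecewise linear recursions is in the tradition of Siegelmann and Sontag [16]. That prescribed dynamics become optimal when the future carries little weight is the idea of Boldrin and Montrucchio [5]. The function $u^*$ is the chattering solution of Fuller's problem [10] with the cost $|u|$, and $v^*$ is its dual. Asarin and Maler [2] performed infinitely many computational steps in finite time with piecewise constant vector fields, whose graphs are not convex. The use of a convex hull to represent alternatives comes from disjunctive programming [3]. Here the convex constraints (12) and (13) force the switching, so no discrete choice has to be put into the technology.

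We come finally to planning from a given stock over a finite horizon. Bellman's bottleneck problem, with the constant non-negative data of Tyndall's duality theory [17], is to maximize $\int_0^1\pi z(t)\,dt$ subject to:

$$(19)\qquad Az(t)\le s_0+\int_0^tBz(t')\,dt',\qquad z(t)\ge0.$$

Exact methods of simplex type have long been sought for such problems; see Anderson and Nash [1]. Weiss [18] found a finite one, under a non-degeneracy assumption, for separated continuous linear programs, whose instantaneous capacity limits do not depend on past activity. The next theorem rules out any general method for (19) whose answer can be compared exactly with a rational number.

THEOREM 2: *For suitable fixed $m$ and $n$, no algorithm decides whether the value of (19) is at least $\rho$, given a strictly positive rational $m\times n$ matrix $A$ and non-negative rational $B$, $s_0$, $\pi$, and $\rho$.*

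PROOF: We use the horizon $[0,8]$. Multiplying $B$ and $\pi$ by 8 converts it to $[0,1]$. Take $K$ as in part (i) of the corollary, with its polytopes $P$ and $P'$.

We first remove the seasons. Let $\eta=(\xi,\theta,\mu,\nu)$, and let $\tilde P$ be the polytope of pairs $(\eta,\dot\eta)$ such that:

$$(\xi,\dot\xi,\dot\mu)\in\operatorname{conv}\big((P'\times\{0\})\cup(P\times\{1\})\big),$$

$$\dot\theta=1,\qquad\dot\nu=\mu,\qquad\mu\ge\theta-4,\qquad0\le\theta,\mu,\nu\le8.$$

A solution on $[0,8]$ with $\eta(0)=0$ has $\mu(t)\ge(t-4)^+$, while

$$\int_0^8\mu\,dt=\nu(8)\le8=\int_0^8(t-4)^+dt.$$

Hence $\mu(t)=(t-4)^+$. It follows that $\xi$ solves $P'$ on $[0,4]$ and $P$ on $[4,8]$. Conversely, $P'$ allows any admissible state with $y=0$ to be reached from zero by time 4. So $\tilde P$ has a solution on $[0,8]$ starting at zero exactly when the machine runs forever.

Let the integer $T$ exceed all coordinates of points of $\tilde P$ in absolute value. Introduce two commodities for each coordinate of $\eta$, and one further commodity, land. Each vertex $(\eta,\zeta)$ of $\tilde P$ gives an activity with the following coefficients:

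- For the $i$th pair, the inputs are $T(1+\theta)\pm\eta_i$ and the outputs are $T\pm\zeta_i$.
- For land, the input is 1 and the output is 0.

Let $s_0$ contain one unit of land and $T$ units of everything else. All columns of $B$ have the same sum, say $\chi>0$. Put $\pi=eA$ and $\rho=8es_0+32\chi$.

Write $s(t)$ for the right side of (19). The land constraint is $ez\le1$, so

$$\pi z(t)\le es(t)\le es_0+\chi t.$$

The value is thus at most $\rho$, and it is attained, by compactness as before. It equals $\rho$ exactly when some plan has $ez=1$ and $Az=s$.

For such a plan, let $\eta_i(t)$ be half the difference between the stocks of the $i$th pair. Then $\eta(0)=0$, and $z(t)$ expresses $(\eta,\dot\eta)$ as a convex combination of the vertices of $\tilde P$. Conversely, a solution of $\tilde P$ starting at zero has $\theta(t)=t$, and its barycentric weights form a plan with $ez=1$ and $Az=s$. The value therefore reaches $\rho$ exactly when the machine runs forever. *Q.E.D.*

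It is worth noting where the difficulty lies in the growth problem. In [6] the intensities are found first, and the von Neumann prices generally call for further computation. In the models of part (ii) of the corollary, both the growth rate and a system of von Neumann prices are known beforehand. When all commodities have the same price, every activity earns exactly the rate $g^*=1$ on its capital, so the entire technology lies on the von Neumann facet. What no algorithm can do is find proportions that keep the stocks fully employed throughout the year and reproduce themselves at its end.
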